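\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The number of covariance entries needed to estimate\\ mean Gaussian subsystem entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Several measures of complexity and redundancy are built from the mean entropy of the $k$-variable subsystems of a system of $n$ variables. For a Gaussian system, this mean is an affine function of the mean log-determinant of the principal $k\times k$ submatrices of the covariance matrix. Schwarze, Chodrow, and Porter showed that, if the condition number is at most $\kappa$, a sample mean attains accuracy $\eps$ with a number of samples that does not depend on $n$. Their scheme reads $O(k^3\eps^{-2}\log^2\kappa)$ entries of the matrix.

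We determine how far this number can be lowered. For all $2\le k\le n$, $\kappa\ge2$, and $0<\eps\le1$, we prove a lower bound on the number of entries that an adaptive randomized estimator must read in the worst case. We also construct an estimator, with unrestricted running time, that matches the bound up to a universal constant. When $\kappa\le k/\eps^2$, the best guarantee that is independent of $n$ has order $\kappa^{1/3}k^{8/3}\eps^{-4/3}+k^2\eps^{-2}\log^2\kappa$. When $\kappa\ge(k/\eps^2)^2$, it has the same order as the guarantee for the sample mean.

\section{Introduction}\label{sec:introduction}

One way to describe a large system is to average a property over all of its parts of a given size. Tononi et al.\ defined neural complexity \cite{Tononi1994} and measures of degeneracy and redundancy \cite{Tononi1999} in this way, with entropy as the underlying property. If the system is Gaussian with covariance matrix $M\in\R^{n\times n}$, then a set $S$ of $k$ variables has differential entropy
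\begin{equation}\label{eq:entropy}
 h(M_S)=\frac12\log\det M_S+\frac k2\log(2\pi e)\,,
\end{equation}
where $M_S$ is the principal submatrix that is indexed by $S$. Finding the mean subsystem entropy is therefore the same task as finding the mean of the $\binom nk$ \emph{log-minors} $\log\det M_S$.

Schwarze, Chodrow, and Porter (2019) \cite{Schwarze2019} bounded the variance of a random log-minor by $6k(1-k/n)\log^2\kappa$ when $M$ has condition number at most $\kappa$. They also gave diagonal matrices whose variance has this order. Consequently, $O(k\eps^{-2}\log^2\kappa)$ random submatrices give the mean to within $\eps$, and one cannot improve this order for the sample mean. Their examples do not rule out better estimators. Each sample contains about $k^2$ covariances, so the scheme reads $O(k^3\eps^{-2}\log^2\kappa)$ entries, whereas $O(k^2\eps^{-2}\log^2\kappa)$ entries suffice for any diagonal matrix.

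We ask how many entries are necessary for a general matrix. Lugosi et al.\ (2021) \cite{Lugosi2021} used the same measure of cost for learning graphical models. It is appropriate when each covariance must be computed from data and the full matrix is too large to form. To our knowledge, the best available upper bound for mean subsystem entropy is the smaller of $n^2$ and the bound from Ref.\,\cite{Schwarze2019}. The closest lower bound that we know concerns another quantity. Bhattacharjee et al.\ (2026) \cite{Bhattacharjee2026} hid $2\times2$ blocks in a positive-semidefinite matrix to show that estimating its Frobenius norm to relative error $\eps$ takes $\Omega(\min\{n/\eps^2,n^2\})$ entries.

For $\kappa\ge2$, $k\ge2$, and $\eps\le1$, we find the number of entries up to a universal constant, in all four parameters at once. At fixed $\kappa$ and $\eps$, the worst case over $n$ has order $k^{8/3}$, strictly between the orders $k^2$ and $k^3$ above. It occurs when $n$ is about $k^{4/3}$, and much larger systems are easier. As $\kappa$ grows, the $k^{8/3}$ term grows in proportion to $\kappa^{1/3}$ until it reaches $k^3/\eps^2$. A guarantee that is independent of $n$ and polylogarithmic in $\kappa$ therefore cannot have an exponent of $k$ that is smaller than $3$.

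Section~\ref{sec:notation} sets up the model. We state our bounds in Section~\ref{sec:results} and prove them in Section~\ref{sec:proofs}. Section~\ref{sec:examples} compares the estimators in four examples. In Section~\ref{sec:sampling}, we derive the optimal guarantee that is independent of $n$ and the cost at a fixed condition number. Section~\ref{sec:conclusions} lists some remaining questions.

\section{Notation}\label{sec:notation}

Throughout, $2\le k\le n$, $\kappa\ge2$, and $0<\eps\le1$. Logarithms are natural. We write $X\lesssim Y$ if $X\le CY$ for a universal constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. We use the abbreviations $[n]=\{1,\dots,n\}$, $S+i=S\cup\{i\}$, and $(n)_d=n(n-1)\cdots(n-d+1)$.

For a real symmetric positive-definite $n\times n$ matrix $M$, let $f(S):=\log\det M_S$, with $f(\emptyset)=0$. The \emph{mean log-minor} is
\[
 H_k(M):=\avg_{S\subseteq[n],\ |S|=k}f(S)\,.
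\]
An \emph{estimator} knows $n$, $k$, $\kappa$, and $\eps$. It reads exact entries of $M$ one at a time, and each choice can depend on earlier answers and on random coins. Other computation is free. Let $Q=Q(n,k,\kappa,\eps)$ be the least $q$ for which some estimator reads at most $q$ entries and, for every $M$ with condition number at most $\kappa$, returns $H_k(M)$ to within $\eps$ with probability at least $2/3$.

Our bounds involve the function $\omega(y):=\log^2(1+\sqrt y)$ for $y\ge0$. Its derivative $\log(1+\sqrt y)/(\sqrt y\,(1+\sqrt y))$ is positive and decreasing, so $\omega$ is increasing and concave, and $\omega(y)/y$ is decreasing. From $t/(1+t)\le\log(1+t)\le\min\{t,\sqrt t\}$ and $1+y\le(1+\sqrt y)^2\le2(1+y)$, we obtain
\begin{equation}\label{eq:omega}
 \frac{y}{2(1+y)}\le\omega(y)\le\min\{y,\sqrt y\}\,,\qquad \log^2(1+y)\le\min\{y,4\omega(y)\}\,.
\end{equation}
For real $r$, we define
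\[
 A(r):=\frac{k^4}{r\eps^2}\,\omega\!\left(\frac{\kappa r}{n}\right),\qquad
 \Psi:=\max_{k\le r\le n}\min\{nr,A(r)\}\,,\qquad
 \Gamma:=\min\left\{n,\frac{k^2\log^2\kappa}{\eps^2}\right\}.
\]

\section{Bounds on the number of entries}\label{sec:results}

We state one lower bound and two upper bounds. All three hold under the standing assumptions $2\le k\le n$, $\kappa\ge2$, and $0<\eps\le1$.

\begin{theorem}[Lower bound for adaptive estimators]\label{th:lower}
We have $Q\gtrsim\Gamma+\Psi$.
\end{theorem}

\begin{remark}
The term $\Gamma$ comes from diagonal matrices. The term $\Psi$ comes from matrices that have a constant diagonal and hidden blocks of equally correlated variables. Whenever $\Psi/\Gamma$ exceeds a universal constant, the proof shows that the lower bound also holds for correlation matrices.
\end{remark}

Our first estimator treats the diagonal separately and applies the sample mean to the correlation matrix.

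\begin{theorem}[Variance bound after removing the diagonal]\label{th:simple}
Let $M$ have condition number at most $\kappa$, and let $f^\circ(S):=f(S)-\sum_{i\in S}\log M_{ii}$. For a uniformly random $k$-set $S$,
\begin{equation}\label{eq:variance}
 \var f^\circ(S)\le4k\,\omega(\kappa k/n)\,.
\end{equation}
Consequently, $Q\lesssim\Gamma+A(k)$.
\end{theorem}

For fixed $\kappa$, it is optimal either to use this estimator or to read all of $M$ (see Corollary~\ref{cor:fixed}). For growing $\kappa$, both choices can lose a power of $k$ (see Example E3). Our second estimator closes this gap.

\begin{theorem}[Matching upper bound]\label{th:upper}
We have $Q\lesssim\Gamma+\Psi$. Therefore,
\[
 Q\asymp\min\left\{n,\frac{k^2\log^2\kappa}{\eps^2}\right\}
 +\max_{k\le r\le n}\min\left\{nr,\ \frac{k^4}{r\eps^2}\log^2\!\left(1+\sqrt{\frac{\kappa r}{n}}\right)\right\}.
\]
\end{theorem}

\begin{remark}
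The parameter $r$ has a meaning in both proofs. In the lower bound, the hidden blocks have size about $\min\{n/r,\kappa\}$. In the upper bound, the estimator reads $O(r)$ rows and a randomly placed band of width $r$. This estimator averages over all small subsets of the indices that it has seen, and we make no claim about its running time.
\end{remark}

\section{Proofs of bounds on the number of entries}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:lower}}

We encode about $n$ bits in $M$ so that each bit has a similar effect on $H_k(M)$ and is expensive to locate. The first proposition is a variant of the standard lower bound for estimating an average \cite{Canetti1995}.

\begin{prop}[Estimating a function with comparable increments]\label{prop:bits}
Let $\Phi:\{0,1\}^B\to\R$ and $\Delta>0$. Suppose that changing any one bit from $0$ to $1$ always increases $\Phi$ by an amount in $[\Delta,48\Delta]$, and that
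\[
 m:=\min\{B,\ B^2\Delta^2/\eps^2\}\ \ge\ m_0:=2000^2\,.
\]
Suppose that, for every $x$, a randomized algorithm reads at most $t$ bits of $x$ in expectation and returns $\Phi(x)$ to within $\eps$ with probability at least $2/3$. Then $t\gtrsim m$.
\end{prop}

\begin{proof}
Let $\delta:=480/\sqrt m\le1/4$. Under the laws $\nu_\pm$, let the bits be independent with mean $1/2\pm\delta$. By monotone coupling, the two means of $\Phi$ differ by at least $2\delta B\Delta$, and
\[
 \delta B\Delta=480\max\{\sqrt B\Delta,\eps\}\ge\eps+240\sqrt B\Delta\,.
\]
The Efron--Stein inequality gives $\var\Phi\le B(24\Delta)^2$ under either law. By Chebyshev's inequality, comparing the output with the midpoint of the two means identifies the law with probability at least $2/3-1/100>3/5$.

The two laws of the transcript (the coins and the bits that are read) thus have total-variation distance at least $1/5$. By Pinsker's inequality, their relative entropy is at least $2/25$. By the chain rule, it is at most $t\cdot2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2t$. Hence $t\ge1/(200\delta^2)\gtrsim m$.
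\end{proof}

The second proposition bounds the cost of locating the bits. Related estimates are known for hidden matchings \cite{Bhattacharjee2026} and for clustering by pairwise queries \cite{Davidson2014}. We need a version in expectation, because we will sum it over many permutations.

\begin{prop}[Searching a random permutation]\label{prop:search}
Let $\pi$ be a uniformly random permutation of $[N]$. An adaptive strategy asks distinct questions $(i,c)$, and it learns each time whether $\pi(i)=c$. If it asks $T$ questions and receives $Z$ positive answers, then $\E Z\le48\,\E T/N$.
\end{prop}

\begin{proof}
We can assume that the strategy is deterministic. Call a question $(i,c)$ \emph{light} if it is preceded by fewer than $N/4$ questions in row $i$, fewer than $N/4$ questions in column $c$, and fewer than $N/4$ positive answers.

Fix the history before a light question $(i,c)$. Then $\pi$ is uniform on the permutations that are consistent with this history. Take a consistent $\pi$ with $\pi(i)=c$. For more than $N/4$ indices $i'$, none of $(i',c)$, $(i,\pi(i'))$, and $(i',\pi(i'))$ has been asked. For each such $i'$, exchanging the values of $\pi$ at $i$ and $i'$ gives a consistent permutation $\pi'$. (We allow $i'=i$.) The map $(\pi,i')\mapsto\pi'$ is injective, because $\pi'(i')=c$. A light question is therefore positive with conditional probability at most $4/N$.

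Among the first $\lceil N/4\rceil$ positive questions, each one that is not light lies in a row or column with at least $N/4$ questions. There are at most $8T/N$ such rows and columns, and each contains at most one positive question. Thus $\E\min\{Z,\lceil N/4\rceil\}\le12\,\E T/N$. Finally, $Z\le N$ implies that $Z\le4\min\{Z,\lceil N/4\rceil\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Proposition~\ref{prop:bits} to $\Phi(x)=H_k(\operatorname{diag}(\kappa^{x_1},\dots,\kappa^{x_n}))$. Here $B=n$, $\Delta=(k/n)\log\kappa$, and $m=\Gamma$, so $Q\gtrsim\Gamma$ if $\Gamma\ge m_0$. The scale of $M$ is unknown, so $Q\ge1$. Hence $Q\gtrsim\Gamma$ in all cases. It remains to show that $Q\gtrsim\min\{nr,A(r)\}$ for each $r\in[k,n]$.

\emph{The matrices.} Set
\[
 b:=\lfloor\min\{n/r,\kappa\}\rfloor\,,\qquad N:=\left\lfloor\frac n{2b}\right\rfloor,\qquad B:=bN\,,\qquad a:=\frac{\kappa-1}{2b}\,.
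\]
Then $b\ge1$, $bk\le n$, $n/4\le B\le n/2$, and $a\ge\kappa/(4b)\ge1/4$. Label $2bN$ of the indices as pairs $(s,i)\in[2b]\times[N]$, and call $s$ the \emph{layer}. Let $\pi_1,\dots,\pi_{2b}$ be permutations of $[N]$. Let $x=(x_{s,c})\in\{0,1\}^{[b]\times[N]}$, and put $x_{s,c}:=1$ for $s>b$. All diagonal entries of $M$ equal $1+a$. For $s\ne s'$, we set
\[
 M_{(s,i),(s',i')}:=a\,x_{s,c}\,x_{s',c}\qquad\text{if }\pi_s(i)=\pi_{s'}(i')=c\,.
\]
All other entries are $0$. After we reorder the indices, $M-I$ is $a$ times a direct sum of all-ones blocks. For each $c\in[N]$, there is a block of size $\sum_{s=1}^{2b}x_{s,c}\in[b,2b]$, and the other blocks have size $1$. The eigenvalues of $M$ thus lie in $[1,1+2ab]=[1,\kappa]$. Moreover, $\Phi(x):=-H_k(M)$ does not depend on the permutations.

\emph{The effect of one bit.} Changing a bit from $0$ to $1$ moves an isolated index $v$ into a block whose size was between $b$ and $2b$. Any $z$ indices of one block contribute $\log(1+az)$ to a log-minor. If $v\notin S$, then $f(S)$ does not change. If $S$ contains $v$ and $z$ other indices of the block, then $f(S)$ decreases by
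\[
 \log(1+a)-\log\left(1+\frac a{1+az}\right).
\]
This is $0$ for $z=0$. For $z\ge1$, it is at most $\log(1+a)$ and at least
\[
 \log\left(1+\frac{a^2}{1+2a}\right)\ge\log\left(1+\frac a6\right)\ge\frac16\log(1+a)\,.
\]
We have $v\in S$ with probability $k/n$. Given this event, the probability that $z\ge1$ is at most $2bk/n$ and at least $1-(1-b/n)^{k-1}\ge1-e^{-bk/(2n)}\ge bk/(4n)$. All increments of $\Phi$ therefore lie in $[\Delta,48\Delta]$, where
\[
 \Delta:=\frac{k^2b\log(1+a)}{24n^2}\,.
\]

\emph{The cost of one bit.} Take an estimator that reads at most $Q$ entries. To estimate $\Phi(x)$, we draw independent uniform permutations $\pi_s$ and run the estimator on $M$. We read bits of $x$ only when it requests an entry with $s\ne s'$ and $\pi_s(i)=\pi_{s'}(i')$, and we then read only the bits that occur in that entry.

Fix $x$ and a layer $s\le b$, and condition on the estimator's coins and on all permutations other than $\pi_s$. An entry between $(s,i)$ and $(s',i')$ with $s'\ne s$ is determined by the answer to the question $(i,\pi_{s'}(i'))$ about $\pi_s$. No other entry depends on $\pi_s$. After we drop repeated questions, the run is a strategy as in Proposition~\ref{prop:search}, with $T_s$ questions and $Z_s$ positive answers. We read at most $Z_s$ distinct bits of layer $s$. Each entry involves at most two layers, so $\sum_sT_s\le2Q$. The expected number of bits that we read is thus at most $96Q/N$.

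\emph{Combining the estimates.} Let $m:=\min\{B,B^2\Delta^2/\eps^2\}$. If $m\ge m_0$, Proposition~\ref{prop:bits} gives $Q\gtrsim Nm$. If $m<m_0$, then $Nm\le m_0n$ and
\[
 Nm\le\sqrt{m_0}\,\frac{NB\Delta}{\eps}\le\sqrt{m_0}\,\frac{k^2\log\kappa}{\eps}\lesssim\frac{k^2\log^2\kappa}{\eps^2}\,,
\]
so $Nm\lesssim\Gamma\lesssim Q$. Because $N\ge n/(4b)\ge r/4$, both cases give
\[
 Q\gtrsim Nm\gtrsim\min\left\{nr,\ \frac{k^4}{\eps^2}\cdot\frac bn\log^2(1+a)\right\}.
\]
Let $y:=\kappa r/n$. If $y\ge1$, then $b/n\ge1/(2r)$ and $\log(1+a)\ge\log(1+y/4)\ge\frac14\log(1+\sqrt y)$. If $y<1$, then $b/n\ge\kappa/(2n)\ge\omega(y)/(2r)$ and $a\ge1/4$. In either case, the second term in the minimum is $\gtrsim A(r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:simple}}\label{sec:proof2}

Both upper bounds use the decomposition by degree of functions on $k$-sets. Norms of such functions are $L^2$ norms for the uniform probability measure, and $\one_i(S)$ is the indicator of $i\in S$.

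\begin{prop}[Harmonic decomposition \cite{Filmus2016,Godsil2016}]\label{prop:harmonic}
For $0\le k\le n$, the space of real functions on the $k$-subsets of $[n]$ is an orthogonal sum of irreducible representations $V_0,\dots,V_{\min\{k,n-k\}}$ of the symmetric group. The space $V_d$ is spanned by the products
\begin{equation}\label{eq:chi}
 \chi=(\one_{i_1}-\one_{j_1})\cdots(\one_{i_d}-\one_{j_d})
\end{equation}
with $2d$ distinct indices. A polynomial of degree at most $d$ in the indicators has no component in $V_e$ for $e>d$. The Laplacian of the Johnson graph, in which adjacent sets differ by one exchange, acts on $V_d$ as multiplication by $d(n+1-d)$. If $2k\le n$, then averaging over the $k$-sets that are disjoint from a given set acts on $V_d$ as multiplication by $(-1)^d(k)_d/(n-k)_d$.
\end{prop}

We write $g_d$ for the component of $g$ in $V_d$. For $k\le r\le n$ and $i\ne j$, define
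\[
 U_rg(J):=\avg_{S\subseteq J,\ |S|=k}g(S)\,,\qquad D_{ij}g(S):=g(S+i)-g(S+j)\,.
\]
The first is a function on the $r$-subsets of $[n]$, and the second is a function on the $(k-1)$-subsets of $[n]\setminus\{i,j\}$. The next facts are standard.

\begin{prop}[Averages and differences]\label{prop:operators}
For $0\le k\le r\le n$, we have $(U_rg)_d=U_rg_d$ and
\begin{equation}\label{eq:up}
 \|U_rg_d\|^2=\frac{(k)_d\,(n-r)_d}{(r)_d\,(n-k)_d}\,\|g_d\|^2\le\left(\frac kr\right)^d\|g_d\|^2\,.
\end{equation}
For $1\le k<n$ and $d\ge1$, we have $(D_{ij}g)_{d-1}=D_{ij}g_d$ and
\begin{equation}\label{eq:difference}
 \avg_{i\ne j}\|D_{ij}g_d\|^2=\frac{2d(n+1-d)}{k(n-k)}\,\|g_d\|^2\,.
\end{equation}
In particular, $\var g\le\frac{k(n-k)}{2n}\avg_{i\ne j}\|D_{ij}g\|^2$.
\end{prop}

\begin{proof}
A product \eqref{eq:chi} satisfies $U_r\chi=\frac{(k)_d}{(r)_d}\chi$, and its squared norm on $k$-sets is $2^d(k)_d(n-k)_d/(n)_{2d}$. This proves \eqref{eq:up} for $\chi$. It extends to $V_d$ because an invariant quadratic form on an irreducible representation is a multiple of the squared norm.

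The function $D_{ij}\chi$ is a multiple of a product of the same type with $d-1$ factors. This is immediate unless $i$ and $j$ occur in different factors, and in that case we use $D_{ij}[(\one_i-\one_{i'})(\one_j-\one_{j'})]=\one_{i'}-\one_{j'}$. For random $i$, $j$, and $S$, the pair $(S+i,S+j)$ is a uniformly random edge of the Johnson graph, whose degree is $k(n-k)$. This gives \eqref{eq:difference}. The variance bound follows from orthogonality and $d(n+1-d)\ge n$.
\end{proof}

Scaling $M$ adds a constant to all log-minors of a given size, so in the analysis we can assume that $I\preceq M\preceq\kappa I$. Let $R^S$ be the Schur complement of $M_S$ in $M$. Its inverse is a principal submatrix of $M^{-1}$, so $I\preceq R^S\preceq\kappa I$. For $i\notin S$, we have $f(S+i)-f(S)=\log R^S_{ii}$.

\begin{proof}[Proof of Theorem~\ref{th:simple}]
The variance is $0$ if $k=n$, so suppose that $k<n$. Fix $S$ with $|S|=k-1$. For $i\notin S$, let $y_i:=M_{ii}-R^S_{ii}$ and $\ell_i:=\log(M_{ii}/R^S_{ii})$. Then $0\le\ell_i\le\log(1+y_i)$. The numbers $y_i$ are diagonal entries of $M_{[n],S}M_S^{-1}M_{S,[n]}$. This matrix has rank $k-1$ and lies between $0$ and $M$, so $\sum_{i\notin S}y_i\le\kappa k$. By \eqref{eq:omega} and concavity,
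\[
 \sum_{i\notin S}\ell_i^2\le4\sum_{i\notin S}\omega(y_i)\le4n\,\omega(\kappa k/n)\,.
\]
Because $(D_{ij}f^\circ(S))^2=(\ell_j-\ell_i)^2\le\ell_i^2+\ell_j^2$, it follows that
\[
 \avg_{i\ne j}\|D_{ij}f^\circ\|^2\le\frac{8n\,\omega(\kappa k/n)}{n-k+1}\,.
\]
Proposition~\ref{prop:operators} now gives \eqref{eq:variance}.

We have $H_k(M)=\E f^\circ(S)+k\avg_i\log M_{ii}$. We estimate the first term by the mean of $\lceil24k\,\omega(\kappa k/n)/\eps^2\rceil$ independent samples. For the second term, we read either the whole diagonal or $\lceil6k^2\eps^{-2}\log^2\kappa\rceil$ independent random diagonal entries, whichever is cheaper. The result is unbiased and has variance at most $\eps^2/3$, so Chebyshev's inequality applies. It reads $O(\Gamma+A(k)+k^2)$ entries. If $n\ge k^2$, then $k^2\lesssim\Gamma$. If $n<k^2$, then $A(k)\ge k^3\omega(1/k)\gtrsim k^2$ by \eqref{eq:omega}.
\end{proof}

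\subsection{Proof of Theorem~\ref{th:upper}}

We control the components of $f$ in three different ways. We cancel degree $1$ with a design that uses every index equally often, as in the theory of incomplete $U$-statistics \cite{Blom1976,Miglioli2025}. We damp degrees $3$ and higher by averaging over the $k$-subsets of larger sets. Averaging does not damp degree $2$ enough, so we learn that component and subtract it. This is possible from a few rows because the second differences of $f$ are governed by a positive-semidefinite kernel.

The next proposition is a variant of randomly pivoted Cholesky factorization \cite{Chen2025}, with uniform pivots. Its proof is the potential argument that is used in global correlation rounding \cite{Barak2011}.

\begin{prop}[Approximating a kernel from a few rows]\label{prop:cholesky}
Let $L$ be a positive-semidefinite $m\times m$ matrix whose diagonal entries are at most $\beta$. From at most $r$ random rows of $L$, one can compute a matrix $\tilde L$ with $\E\|L-\tilde L\|_F^2\le m^2\beta^2/r$.
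\end{prop}

\begin{proof}
Let $X_0:=L$. At each step, choose $j$ uniformly and let $X_{t+1}:=X_t-X_te_je_j^TX_t/(X_t)_{jj}$. If $(X_t)_{jj}=0$, then $X_te_j=0$, and we read the fraction as $0$. We have $0\preceq X_{t+1}\preceq X_t$, so $\|X_t\|_F$ is nonincreasing. Given $X_t$, the expected decrease of the trace is
\[
 \frac1m\sum_j\frac{\|X_te_j\|_2^2}{(X_t)_{jj}}\ge\frac{\|X_t\|_F^2}{m\beta}\,.
\]
Summing over $t<r$ and using $\tr L\le m\beta$ gives $r\,\E\|X_r\|_F^2\le m^2\beta^2$. The chosen rows of $L$ determine $\tilde L:=L-X_r$.
\end{proof}

In the rest of this subsection, $f_d$ refers to the restriction of $f$ to $k$-sets.

\begin{prop}[Learning the component of degree $2$]\label{prop:learn}
Let $r$ be an integer with $2k\le r\le n/2$, and let $y:=\kappa r/n$. From $O(nr)$ entries of $M$, one can compute a random polynomial $p$ of degree at most $2$ in the indicators such that
\[
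 \E\|(f-p)_2\|^2\lesssim k^2\omega(y)/r\,.
\]
\end{prop}

\begin{proof}
The difference $f-f^\circ$ has degree at most $1$, so \eqref{eq:variance} implies that
\begin{equation}\label{eq:high}
 \sum_{d\ge2}\|f_d\|^2\le4k\,\omega(y)\,.
\end{equation}

\emph{Step 1: Reduction to an array.} For an array $Z=(Z_{ij})_{i\ne j}$, let $p_Z(S):=\frac12\sum_{i,j\in S,\,i\ne j}Z_{ij}$. Then $p_Z=\binom k2U_kz$, where $z(\{i,j\}):=(Z_{ij}+Z_{ji})/2$ is a function on $2$-sets. By \eqref{eq:up},
\begin{equation}\label{eq:array}
 \|(p_Z)_2\|^2=\binom k2\frac{(n-k)_2}{(n-2)_2}\,\|z_2\|^2\le k^2\avg_{i\ne j}Z_{ij}^2\,.
\end{equation}
The operator $U_k$ maps $V_2$ onto $V_2$, so $f_2=p_w$ for a symmetric array $w$ that lies in $V_2$ as a function on $2$-sets. Because $k\le n/4$, the equality in \eqref{eq:array} and the bound \eqref{eq:high} give $\|w\|^2\lesssim\omega(y)/k$.

Choose distinct indices $u$ and $v$ uniformly at random. With $w_{ii}:=0$, define
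\[
 W_{ij}:=w_{ij}-w_{iv}-w_{uj}+w_{uv}\qquad(i\ne j)\,.
\]
On $k$-sets, $p_W-p_w$ has degree at most $1$. Hence $(f-p_{\tilde W})_2=(p_{W-\tilde W})_2$ for any array $\tilde W$. By \eqref{eq:array}, we can take $p=p_{\tilde W}$ once we have computed an array $\tilde W$ with
\begin{equation}\label{eq:goal}
 \E\sum_{i\ne j}(W_{ij}-\tilde W_{ij})^2\lesssim n^2\omega(y)/r\,.
\end{equation}
We put $\tilde W_{ij}:=0$ for the at most $4n$ ordered pairs that meet $\{u,v\}$. For a random such pair, symmetry shows that each of the four terms of $W_{ij}$ has mean square at most $\|w\|^2$. These pairs thus contribute $O(n\,\omega(y)/k)$ to \eqref{eq:goal}.

\emph{Step 2: Conditioning on a random set.} For distinct $i,j\notin\{u,v\}$, consider
\[
 D_{iu}D_{jv}f(S)=f(S+i+j)-f(S+i+v)-f(S+u+j)+f(S+u+v)
\]
as a function on the $(k-2)$-subsets of $[n]\setminus\{i,j,u,v\}$. By Proposition~\ref{prop:operators}, its component of degree $d-2$ is $D_{iu}D_{jv}f_d$. In particular, its mean is $D_{iu}D_{jv}f_2=W_{ij}$. Averaging over distinct $i,j,u,v$ and applying \eqref{eq:difference} twice, we obtain
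\[
 \avg\|D_{iu}D_{jv}f_d\|^2=\frac{4d(d-1)(n+1-d)(n-d)}{k(k-1)(n-k)(n-k-1)}\,\|f_d\|^2\lesssim\frac{d^2}{k^2}\|f_d\|^2\,.
\]
Choose a uniformly random $r$-set $P\subseteq[n]\setminus\{u,v\}$, and let
\[
 \hat W_{ij}:=\avg_{S\subseteq P\setminus\{i,j\},\ |S|=k-2}D_{iu}D_{jv}f(S)\,.
\]
Given $i,j,u,v$ and the size $r'\ge r-2$ of $P\setminus\{i,j\}$, this set is a uniform $r'$-subset of the other $n-4$ indices. Because $(k-2)/r'\le k/r\le1/2$, the bounds \eqref{eq:up} and \eqref{eq:high} give
\begin{equation}\label{eq:step2}
 \E\sum_{\substack{i,j\notin\{u,v\}\\ i\ne j}}(\hat W_{ij}-W_{ij})^2
 \lesssim n^2\sum_{d\ge3}\left(\frac kr\right)^{d-2}\frac{d^2}{k^2}\|f_d\|^2
 \lesssim\frac{n^2}{kr}\sum_{d\ge3}\|f_d\|^2\lesssim\frac{n^2\omega(y)}{r}\,.
\end{equation}
We read the diagonal of $M$ and the rows in $P\cup\{u,v\}$. If $i\in P$ or $j\in P$, these entries determine $\hat W_{ij}$, and we put $\tilde W_{ij}:=\hat W_{ij}$.

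\emph{Step 3: The remaining pairs.} Let $\Omega:=[n]\setminus(P\cup\{u,v\})$. For $i,j\in\Omega$ and a $(k-2)$-set $S\subseteq P$, let $\rho^S_{ij}:=R^S_{ij}/(R^S_{ii}R^S_{jj})^{1/2}$ be the partial correlation. For $i\ne j$,
\[
 f(S+i+j)=f(S+i)+f(S+j)-f(S)+\log\bigl(1-(\rho^S_{ij})^2\bigr)\,.
\]
The entries that we have read therefore determine $\hat W_{ij}+K_{ij}$, where
\[
 K_{ij}:=-\avg_S\log\bigl(1-(\rho^S_{ij})^2\bigr)\,.
\]
This kernel is infinite on the diagonal, so we regularize it. With $\theta:=y/(1+y)$, let
\[
 L_{ij}:=-\avg_S\log\bigl(1-\theta(\rho^S_{ij})^2\bigr)=\avg_S\sum_{t\ge1}\frac{\theta^t}{t}(\rho^S_{ij})^{2t}\qquad(i,j\in\Omega)\,.
\]
By the Schur product theorem, $L$ is positive semidefinite. Its diagonal entries equal $\log(1+y)$. Row $j$ of $L$ is determined by row $j$ of $M$ and the entries that we have already read. By Proposition~\ref{prop:cholesky} and \eqref{eq:omega}, a further $r$ rows of $M$ yield $\tilde L$ with
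\begin{equation}\label{eq:step3}
 \E\|L-\tilde L\|_F^2\le4n^2\omega(y)/r\,.
\end{equation}
To bound the regularization error, fix $S$ and $i\ne j$, and write $R=R^S$ and $\rho=\rho^S_{ij}$. We have $R_{ii}R_{jj}-R_{ij}^2=R_{jj}R^{S+j}_{ii}\ge R_{jj}$. By \eqref{eq:omega},
\[
 \log^2\frac{1-\theta\rho^2}{1-\rho^2}\le\frac{(1-\theta)\rho^2}{1-\rho^2}\le\frac1{1+y}\cdot\frac{R_{ij}^2}{R_{jj}}\,.
\]
Moreover, $\sum_iR_{ij}^2=(R^2)_{jj}\le\kappa R_{jj}$. We sum over $i$ and $j$ and apply Jensen's inequality to the average over $S$. This gives
\begin{equation}\label{eq:regularize}
 \sum_{i,j\in\Omega,\ i\ne j}(K_{ij}-L_{ij})^2\le\frac{n\kappa}{1+y}=\frac{n^2}{r}\cdot\frac y{1+y}\le\frac{2n^2\omega(y)}{r}\,.
\end{equation}
For distinct $i,j\in\Omega$, we put $\tilde W_{ij}:=(\hat W_{ij}+K_{ij})-\tilde L_{ij}$. Then \eqref{eq:step2}, \eqref{eq:step3}, and \eqref{eq:regularize} imply \eqref{eq:goal}.
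\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
First let $r$, $y$, and $p$ be as in Proposition~\ref{prop:learn}. Independently of $p$, place the indices around a cycle in a uniformly random order. Let $J_1,\dots,J_n$ be the sets of $r$ consecutive indices. We read the submatrices $M_{J_t}$, which together contain at most $2nr$ entries. With $G:=U_r(f-p)$, we return
\[
 \hat H:=\avg_{|S|=k}p(S)+\frac1n\sum_{t=1}^nG(J_t)\,.
\]
Every index lies in exactly $r$ of the sets $J_t$, so $\sum_tG_1(J_t)=0$. Therefore, $\hat H-H_k(M)=\frac1n\sum_tG'(J_t)$, where $G':=\sum_{d\ge2}G_d$.

Condition on $p$. Each $J_t$ is a uniform $r$-set, and it meets fewer than $2r$ of the sets $J_s$. For these $s$, we use $\E[G'(J_s)G'(J_t)]\le\|G'\|^2$. For all other $s$, the pair $(J_s,J_t)$ is a uniform pair of disjoint $r$-sets, so Proposition~\ref{prop:harmonic} gives
\[
 \E[G'(J_s)G'(J_t)]\le\left(\frac r{n-r}\right)^2\|G'\|^2\le\frac{2r}{n}\|G'\|^2\,.
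\]
The conditional mean squared error is thus at most $(4r/n)\|G'\|^2$. By \eqref{eq:up}, \eqref{eq:high}, and Proposition~\ref{prop:learn},
\[
 \E\|G'\|^2\le\left(\frac kr\right)^2\E\|(f-p)_2\|^2+\left(\frac kr\right)^3\sum_{d\ge3}\|f_d\|^2\lesssim\frac{k^4\omega(y)}{r^3}\,.
\]
Hence there is a universal constant $C_0\ge1$ such that $O(nr)$ entries give
\begin{equation}\label{eq:mse}
 \E\bigl(\hat H-H_k(M)\bigr)^2\le C_0\,\eps^2\,\frac{A(r)}{nr}\,.
\end{equation}

We now choose an estimator. By the definition of $\Psi$, any $r\in[k,n]$ with $nr>\Psi$ satisfies $A(r)\le\Psi$. If $nk>\Psi$, then $A(k)\le\Psi$, and Theorem~\ref{th:simple} applies. Otherwise, let $r:=\lceil3C_0\Psi/n\rceil$, so that $r\ge3k$ and $nr\lesssim\Psi$. If $r>n/2$, we read the whole matrix, which has $n^2\lesssim\Psi$ entries. If $r\le n/2$, then $A(r)\le\Psi\le nr/(3C_0)$. The right-hand side of \eqref{eq:mse} is then at most $\eps^2/3$, and Chebyshev's inequality completes the proof.
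\end{proof}

\section{Examples}\label{sec:examples}

We compare the bounds in four regimes with $\eps=1$ and $k\to\infty$. Table~\ref{tab:examples} collects the results.

\paragraph{Example E1.} Let $\kappa=3$ and $n=k^3$. The term $\Gamma$ dominates, so diagonal matrices are hardest. Theorem~\ref{th:simple} saves a factor of order $k$ over the sample mean.

\paragraph{Example E2.} Let $\kappa=3$ and $n=\lceil k^{4/3}\rceil$. Hidden blocks of bounded size force every estimator to read a constant fraction of the matrix.

\paragraph{Example E3.} Let $\kappa=k^2$ and $n=\lceil k^{3/2}\rceil$. The maximum in $\Psi$ occurs at $r\asymp k^{5/4}\log k$. The bound of Theorem~\ref{th:upper} improves on each of the other three by a power of $k$.

\paragraph{Example E4.} Let $\kappa=k^2$ and $n=\lceil k^{5/2}\rceil$. The maximum occurs at $r=k$, and the hard matrices have about $k/2$ large blocks. No estimator improves on the sample mean by more than a constant factor.

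\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
Example & Whole matrix & Sample mean \cite{Schwarze2019} & Theorem~\ref{th:simple} & Optimal cost $Q$\\
\midrule
E1 & $k^6$ & $k^3$ & $k^2$ & $k^2$\\
E2 & $k^{8/3}$ & $k^3$ & $k^{8/3}$ & $k^{8/3}$\\
E3 & $k^3$ & $k^3\log^2k$ & $k^3\log^2k$ & $k^{11/4}\log k$\\
E4 & $k^5$ & $k^3\log^2k$ & $k^3\log^2k$ & $k^3\log^2k$\\
\bottomrule
\end{tabular}
\caption{Numbers of entries, up to constant factors. The last column follows from Theorems~\ref{th:lower} and~\ref{th:upper}.}
\label{tab:examples}
\end{table}

\section{Consequences for mean subsystem entropy}\label{sec:sampling}

By \eqref{eq:entropy}, $Q(n,k,\kappa,\eps)$ is also the number of entries that one needs to estimate the mean entropy of the $k$-variable subsystems of a Gaussian system to within $\eps/2$ nats. The main feature of the guarantee in Ref.\,\cite{Schwarze2019} is that it is independent of $n$. We can now identify the best guarantee of this kind.

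\begin{cor}[Optimal guarantee that is independent of system size]\label{cor:free}
For $k\ge2$, $\kappa\ge2$, and $0<\eps\le1$,
\[
 \sup_{n\ge k}Q(n,k,\kappa,\eps)\asymp\frac{k^2\log^2\kappa}{\eps^2}+
 \begin{cases}
  \kappa^{1/3}\,k^{8/3}\,\eps^{-4/3}\,,&\kappa\le k/\eps^2\,,\\[2pt]
  k^3\eps^{-2}\log^2(2\kappa\eps^2/k)\,,&\kappa>k/\eps^2\,.
 \end{cases}
\]
In particular, the supremum has order $k^3\eps^{-2}\log^2\kappa$ when $\kappa\ge(k/\eps^2)^2$.
\end{cor}

\begin{proof}
The first term is $\sup_n\Gamma$, so it suffices to evaluate $\sup_n\Psi$. Let $z:=\kappa\eps^2/k$, $t:=r/k\ge1$, and $y:=\kappa r/n$. Then
\[
 \min\{nr,A(r)\}=\frac{k^3}{\eps^2}\,F\,,\qquad F:=\min\left\{\frac{zt^2}{y},\frac{\omega(y)}{t}\right\}.
\]
Suppose that $z\le1$. By \eqref{eq:omega}, $F^3\le(zt^2/y)(\omega(y)/t)^2\le z$. Conversely, $t=z^{-1/3}$ and $n=\lceil\kappa kt\rceil$ give $y\in[1/2,1]$ and $F\gtrsim z^{1/3}$.

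Suppose that $z>1$. If $y\ge zt^2$, then $F\le1$. Otherwise, $F\le(\log(1+\sqrt z)+\log t)^2/t$. In both cases, $F\lesssim\log^2(2z)$. Conversely, take $t=1$ and $n=\lceil\kappa k/\sqrt z\rceil\ge k$. Then $y\in[\sqrt z/2,\sqrt z]$ and $F\ge\min\{\sqrt z,\omega(\sqrt z/2)\}\gtrsim\log^2(2z)$. The last assertion holds because $\kappa\ge(k/\eps^2)^2$ implies that $\sqrt\kappa\le z\le\kappa$.
\end{proof}

If $n$ is known, one can often do much better than this supremum.

\begin{cor}[Cost at a fixed condition number]\label{cor:fixed}
Let $2\le k\le n$ and $0<\eps\le1$. Up to factors that depend only on $\kappa\ge2$, the number $Q$ equals
\[
 \begin{cases}
  n^2\,,&n\le(k^2/\eps)^{2/3}\,,\\
  k^4/(n\eps^2)\,,&(k^2/\eps)^{2/3}\le n\le k^2/\eps\,,\\
  n\,,&k^2/\eps\le n\le k^2/\eps^2\,,\\
  k^2/\eps^2\,,&n\ge k^2/\eps^2\,.
 \end{cases}
\]
One attains this order by reading the whole matrix in the first range and by using the estimator of Theorem~\ref{th:simple} in the other three.
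\end{cor}

\begin{proof}
For $0<y\le\kappa$, we have $\omega(\kappa)/\kappa\le\omega(y)/y\le1$. Up to factors that depend on $\kappa$, it follows that $A(r)$ equals $k^4/(n\eps^2)$ for all $r\in[k,n]$. Likewise, $\Psi$ equals $\min\{n^2,k^4/(n\eps^2)\}$ and $\Gamma$ equals $\min\{n,k^2/\eps^2\}$. Comparing these terms gives the four ranges.
\end{proof}

\begin{remark}
The cost is not monotone in $n$. When $n$ is large and $\kappa$ is bounded, a random subsystem rarely contains two strongly correlated variables. Such pairs then become hard to find, but their effect on the mean decays fast enough that finding them becomes unnecessary.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For $k\ge2$, $\kappa\ge2$, and $\eps\le1$, we determined up to a universal constant how many covariance entries one must read to estimate the mean log-minor. At fixed accuracy, the guarantee of Schwarze, Chodrow, and Porter improves from $k^3$ to $k^{8/3}$ entries when the condition number is bounded, and it improves no further. For $\kappa\ge(k/\eps^2)^2$, their guarantee already has the best order among those that are independent of $n$.

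Three questions remain. First, our formula does not cover errors $\eps$ that grow with $k$ or condition numbers that tend to $1$. Second, we counted only entries. The estimator of Theorem~\ref{th:simple} needs only one $k\times k$ determinant per sample, but we do not know whether one can attain the bound of Theorem~\ref{th:upper} in time that is nearly linear in $Q$. Third, we assumed that the entries are exact. If each covariance is estimated from data, there is a tradeoff between the number of entries and their precision, and it would be useful to find its optimal form.

\begin{thebibliography}{99}

\bibitem{Tononi1994}
G. Tononi, O. Sporns, and G. M. Edelman. A measure for brain complexity: Relating functional segregation and integration in the nervous system. \emph{Proc. Natl. Acad. Sci. USA}, 91:5033--5037, 1994.

\bibitem{Tononi1999}
G. Tononi, O. Sporns, and G. M. Edelman. Measures of degeneracy and redundancy in biological networks. \emph{Proc. Natl. Acad. Sci. USA}, 96:3257--3262, 1999.

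\bibitem{Schwarze2019}
A. C. Schwarze, P. S. Chodrow, and M. A. Porter. Log-minor distributions and an application to estimating mean subsystem entropy. arXiv:1901.09456, 2019.

\bibitem{Lugosi2021}
G. Lugosi, J. Truszkowski, V. Velona, and P. Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:1906.09501.

\bibitem{Bhattacharjee2026}
R. Bhattacharjee, E. N. Epperly, C. Musco, and A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.

\bibitem{Canetti1995}
R. Canetti, G. Even, and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. \emph{Inform. Process. Lett.}, 53:17--25, 1995.

\bibitem{Davidson2014}
S. Davidson, S. Khanna, T. Milo, and S. Roy. Top-$k$ and clustering with noisy comparisons. \emph{ACM Trans. Database Syst.}, 39(4), 2014.

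\bibitem{Filmus2016}
Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electron. J. Combin.}, 23(1), 2016. arXiv:1406.0142.

\bibitem{Godsil2016}
C. Godsil and K. Meagher. \emph{Erd\H{o}s--Ko--Rado Theorems: Algebraic Approaches}. Cambridge University Press, 2016.

\bibitem{Blom1976}
G. Blom. Some properties of incomplete $U$-statistics. \emph{Biometrika}, 63:573--580, 1976.

\bibitem{Miglioli2025}
C. Miglioli and J. Awan. Incomplete $U$-statistics of equireplicate designs: Berry--Esseen bound and efficient construction. arXiv:2510.20755, 2025.

\bibitem{Chen2025}
Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 78, 2025.

\bibitem{Barak2011}
B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{Proc. 52nd IEEE Symposium on Foundations of Computer Science}, pages 472--481, 2011.

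\end{thebibliography}

\end{document}
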